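# Optimal Data-sharing Mechanisms without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform trains models on the pooled data of agents who privately know their data quality, and sells each agent access to her model. Alaei, Daei Naby, Makhdoumi, and Malekian proved that personalized threshold pricing maximizes revenue when quality is scalar and virtual values are regular. We remove both hypotheses. For any dimension and any positive quality densities, an optimal mechanism exists and its revenue equals the value of a dual problem over corrections to the agents' values. Under a nondegeneracy condition the dual has a solution, and every optimal mechanism follows the sign of the resulting virtual value. For scalar quality and costly misreports, we give a necessary and sufficient condition for threshold pricing to be optimal. If the virtual value is positive on $k$ intervals, threshold pricing earns at least $1/k$ of the optimum, and this is tight. For a class of tasks containing Gaussian mean estimation, we construct the optimal mechanism explicitly for every density. Finally, in the Gaussian task, a platform that may choose the delivered linear estimator always collects half of the first-best surplus. This can exceed the revenue of threshold pricing by an unbounded factor, even under regularity.

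## 1 Introduction

A collaborative learning platform uses a report of data quality twice. The report decides what its sender pays, and it sets the weight of her data in training. A false report therefore damages the model that its sender hopes to buy.

Alaei et al. [1] formulated the resulting revenue problem and solved it for scalar qualities whose virtual values cross zero once. Their solution serves an agent when her quality passes a threshold that depends on the other reports. The crossing condition can fail when a population mixes small and large data holders, and multidimensional quality is left in [1] as an open direction. This paper studies the same optimization problem without either restriction. The damage caused by a false report, which has no effect on the mechanism of [1], then becomes a screening instrument.

### Overview of Our Model and Main Results

We keep the model of [1]. Qualities are independent, and the platform chooses allocation probabilities and payments subject to Bayesian incentive compatibility and interim individual rationality.

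Our first main result (Theorem 1) is a strong duality theorem for all smooth learning tasks, in any dimension. It produces a *corrected virtual value* whose sign governs the optimal allocation. The main theorem of [1] is the case in which one particular dual solution is optimal. For scalar qualities we go further:

- We determine when threshold pricing remains optimal, and how much it can lose otherwise (Theorem 2).
- We construct the optimal mechanism whenever the value is affine in an increasing function of the true quality (Theorem 3).
- We show that Gaussian mean estimation has this form, and so solve it without the monotone hazard rate condition of [1] (Theorem 4).

Our second main result (Theorem 5) enlarges the class of mechanisms. If the platform can deliver any linear estimator in the Gaussian task, it should train each agent's model as if her data had a certain *virtual quality*. Its revenue is then at least half of the first-best surplus, and the constant is sharp.

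### Related Work

**Incentives in Data Collaboration.** Participation and truthful contribution are studied in [2–4]. The closest work is [1], from which we take the model, the scalar virtual value, the payment identity, and the Gaussian task.

**Duality in Mechanism Design.** Virtual values are due to Myerson [5]. Their derivation from multipliers on incentive constraints is developed for finite type spaces in [6, 7], and our proof starts from the flows of [6]. For a continuum of types and values linear in the type, strong duality with dual attainment is proved in [8, 9]. Our first-order multiplier is analogous to the vector measures of [9]. A flow duality for complementary goods appears in [10], and optimality certificates for particular scalar problems without single crossing appear in [11]. In our problem the value is nonlinear in the type and depends on the report, so indirect utilities need not be convex. We handle this by adding a second-order multiplier.

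**Separate Sales and Ironing.** Threshold pricing sells separately the goods "access when the others report $s$." Kwak [12] shows that separate sales is optimal for every type distribution exactly when marginal rates of substitution are monotone. Truthful Gaussian values have monotone ratios, yet threshold pricing can fail (Example 1), because reports enter values, as in models of costly distortion [13]. Theorem 3 optimizes level by level, a method from [14, 15]; see also [16, 17]. What we add there is the reduction of the data-sharing problem to a single monotone index. Theorem 5 uses quality distortion [18] and Myerson's ironing. Its prior-free guarantee is in the spirit of [19], which concerns a seller with production costs.

Section 2 gives the model, Section 3 the optimal mechanism, and Section 4 the extension. Section 5 concludes. Proofs are in the appendices.

## 2 Environment

There are $n$ agents with independent private qualities. Each quality has a positive density on a compact convex set with nonempty interior. Models can be copied freely, so no constraint links the allocations of different agents. We therefore fix an agent $i$; total revenue is the sum of the revenues below.

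Write $q\in Q\subset\mathbb R^d$ for her quality, $F$ and $f$ for its distribution and density, and $r$ for her report. The *state* $s=\mathbf q_{-i}$ lists the truthfully reported qualities of the others. Unless stated otherwise, $\mathbb E$ is the expectation over $s$.

**Values.** The trained model is worth $v(q,r,s)$ to the agent. Let $w(q,s)=v(q,q,s)$.

**Assumption 1.** *The function $v$ is twice continuously differentiable, and $v(q,r,s)\le w(q,s)$.*

These are the consequences for values of Assumption 1(ii)–(iii) in [1], and we maintain them throughout. The first-order condition in the report gives $\nabla_qv(r,r,s)=\nabla w(r,s)$. We call the task *ordered* if $Q=[a,b]$ and $w'=\partial w/\partial q\ge0$. This is the remaining part of that assumption.

**Mechanisms.** A mechanism serves the agent with probability $x(r,s)\in[0,1]$ and charges $p(r,s)\in\mathbb R$. These functions and their sections are Lebesgue measurable. With $U(q)=\mathbb E[x(q,s)w(q,s)-p(q,s)]$, the mechanism is *truthful* if, for all $q,r\in Q$,
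$$U(q)\ge0,\qquad D(q,r):=U(q)-U(r)-\mathbb E\big[x(r,s)\,(v(q,r,s)-w(r,s))\big]\ge0.\tag{1}$$
Any pair $(x,U)$ is realized by $p=xw-U$, so we identify mechanisms with such pairs.

**Platform's Problem.** Let $\mathrm{OPT}$ be the supremum over truthful mechanisms of
$$\mathrm{Rev}(x,U)=\int_Q\big(\mathbb E[xw]-U\big)\,dF.$$
This is agent $i$'s part of program (A.2)–(A.4) in [1].

### 2.1 Mean Estimation from Gaussian Signals

Let $\boldsymbol\theta\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with diagonal entries $\sigma_j^2$. Agent $j$ holds a signal $y_j$, equal to $\theta_j$ plus independent $\mathcal N(0,\sigma_j^2/q_j)$ noise. Quality supports are intervals bounded away from zero (but see Appendix A.2). The platform computes the posterior mean of $\theta_i$, taking the reports as correct. An estimator is worth $1-\mathrm{MSE}/\sigma_i^2$.

The state matters only through $\tau=\sigma_i^2/\operatorname{Var}(\theta_i\mid\mathbf y_{-i})\ge1$. Appendix A.1 shows that
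$$w(q,s)=1-\frac1{q+\tau},\qquad v(q,r,s)=w(r,s)+\frac{r^2}{(r+\tau)^2}\Big(\frac1r-\frac1q\Big).\tag{2}$$

## 3 Optimal Data-sharing Mechanism

### 3.1 Preliminary Definitions

**Certificates.** Let $\mathcal P$ be the closure of $\{(q,r,\frac{q-r}{|q-r|}):q,r\in Q,\ q\ne r\}$. This compact set contains all deviations, including infinitesimal ones. For a $\mathcal C^2$ function $g$, define on $\mathcal P$
$$\Delta g(q,r,u)=\int_0^1(1-t)\,u^\top\nabla^2g\big(r+t(q-r)\big)\,u\,dt.$$
By Taylor's formula, $g(q)-g(r)=\nabla g(r)\cdot(q-r)+|q-r|^2\Delta g(q,r,u)$. Let $h(q,r,u,s)$ denote $\Delta g(q,r,u)$ for $g=v(\cdot,r,s)$. The function $h$ is continuous.

A *certificate* is a pair of finite measures, $\lambda$ on $Q$ with values in $\mathbb R^d$ and $\mu\ge0$ on $\mathcal P$, such that
$$\int\nabla g\cdot d\lambda+\int\Delta g\,d\mu\le\int g\,dF\quad\text{for all smooth }g\text{ that are nonnegative on }Q.\tag{3}$$
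For each state, it defines a signed measure $\Lambda_s$ on $Q$ by
$$\int g\,d\Lambda_s=\int g\,w(\cdot,s)\,dF-\int g\,\nabla w(\cdot,s)\cdot d\lambda-\int g(r)\,h(q,r,u,s)\,d\mu.$$
Its *cost* is $C(\lambda,\mu)=\mathbb E[\Lambda_s^+(Q)]$. Its *corrected virtual value* $\bar\phi(\cdot,s)$ is the $F$-density of the absolutely continuous part of $\Lambda_s$.

Qualities are *distinguishable* if $\mathbb E|w(q,s)-w(r,s)|\ge\gamma|q-r|$ for some $\gamma>0$ and all $q,r$. This holds in every ordered task with $w'>0$.

**Ordered Tasks.** The virtual value of [1] is
$$\phi(q,s)=w(q,s)-w'(q,s)\,\frac{1-F(q)}{f(q)}.$$
The instance is *regular* if every $\phi(\cdot,s)$ is single crossing at zero. *Threshold pricing* with threshold $t(s)\in[a,b]$ serves the agent at price $w(t(s),s)$ when $q\ge t(s)$. A rule $x$ is *implementable* on an interval if some $U$ satisfies (1) for all $q,r$ in that interval.

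### 3.2 Our Characterization

**Theorem 1.** *Under Assumption 1, in any dimension:*

*(i) An optimal mechanism exists, and $\mathrm{OPT}=\inf C(\lambda,\mu)$, where the infimum is over certificates.*

*(ii) If qualities are distinguishable, the infimum is attained. A truthful mechanism is then optimal if and only if its revenue equals the cost of some certificate.*

*(iii) Let $\bar\phi$ come from a certificate of minimum cost. Every optimal mechanism has $x=1$ almost everywhere on $\{\bar\phi>0\}$ and $x=0$ almost everywhere on $\{\bar\phi<0\}$.*

In an ordered task, the pair $\lambda=(1-F(r))\,dr$, $\mu=0$ is a certificate with $\bar\phi=\phi$ and cost $\int\mathbb E[\phi^+]\,dF$. Under regularity, threshold pricing at the crossing point of $\phi$ earns exactly this amount. This recovers Theorem 1 of [1].

Theorem 1 does not give $\bar\phi$ in closed form or say how to break ties. The next results are more explicit. The first determines how far the conclusion of [1] extends.

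**Theorem 2.** *Consider an ordered task.*

*(i) Suppose that in each state $\phi(\cdot,s)$ is nonnegative on a union of at most $k$ intervals and nonpositive elsewhere. Then the best threshold pricing earns at least $\mathrm{OPT}/k$.*

*(ii) Let $t(\cdot)$ be a threshold and $t_0=\operatorname{ess\,inf}t(s)$. Threshold pricing at $t(\cdot)$ is optimal if both of the following hold:*

- *(a) $(q-t(s))\,\phi(q,s)\ge0$ for almost every $(q,s)$ with $q>t_0$;*
- *(b) $\int_a^{t_0}\mathbb E[x\phi]\,dF\le0$ for every rule $x$ implementable on $[a,t_0]$.*

*(iii) If $w'>0$ and $w(q,s)-v(q,r,s)\ge c_0(q-r)^2$ for some $c_0>0$, then (a) and (b) are also necessary.*

Thus, when misreports are costly, optimal threshold pricing tolerates irregularity only among types that are never served.

We next solve a broad class of tasks. An ordered task is *affine* if
$$v(q,r,s)=w(r,s)+\beta(r,s)\,(\psi(q)-\psi(r))$$
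for a continuous $\beta>0$ and a $\mathcal C^1$ function $\psi$ with $\psi'>0$. This functional form arises with $\psi(q)=-1/q$ for linear estimators under quadratic loss, when the agent's noise covariance is proportional to $1/q$. It arises with $\psi(q)=q$ for the expected loss of any algorithm, when $q$ is the probability that her dataset is uncorrupted.

For an affine task, define $\rho=\phi/\beta$, $\bar B(q)=\mathbb E[\beta(q,s)]$, and the weighted quantile
$$J(q,c)=\max\big\{z:\ \mathbb E[\beta(q,s)\mathbf 1\{\rho(q,s)\ge z\}]\ge c\big\},\qquad 0<c\le\bar B(q).$$

> **Algorithm 1** Optimal Data-sharing Mechanism for Affine Tasks
>
> **Input:** the agent's report $q$ and the other reports $s$.
>
> 1. For $0<c\le\bar B(b)$, let $\kappa(c)$ be the largest maximizer of $z\mapsto\int_z^bJ(\cdot,c)\,dF$ on $\{z:\bar B(z)\ge c\}$.
> 2. Set $B^*(q)=\sup\{c:\kappa(c)\le q\}$, with $\sup\emptyset=0$.
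> 3. If $B^*(q)=0$, do not serve. Otherwise serve if $\rho(q,s)>J(q,B^*(q))$, and do not serve if $\rho(q,s)<J(q,B^*(q))$. At equality, serve with the probability that makes $\mathbb E[x\beta]=B^*(q)$.
> 4. Charge $x(q,s)w(q,s)-\int_a^qx(z,s)w'(z,s)\,dz$.

**Theorem 3.** *In an affine task, for any quality densities:*

*(i) Algorithm 1 is optimal, and*
$$\mathrm{OPT}=\int_0^{\bar B(b)}\int_{\kappa(c)}^bJ(q,c)\,dF(q)\,dc.$$

*(ii) Condition (b) holds if and only if $\int_z^{t_0}\max_s\rho(q,s)\,dF(q)\le0$ for all $z\in[a,t_0]$.*

Incentives require only that the index $\mathbb E[x\beta]$ be nondecreasing in quality. Since $\beta$ itself grows with the report, the probability of service may fall as quality rises. Threshold pricing never uses this freedom.

### 3.3 Our Characterization for Gaussian Signals

By (2), the Gaussian task is affine, with
$$\psi(q)=-\frac1q,\qquad\beta=\frac{q^2}{(q+\tau)^2},\qquad\rho=\frac1{q^2}\Big[(q+\tau)(q+\tau-1)-\frac{1-F(q)}{f(q)}\Big].\tag{4}$$

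**Theorem 4.** *In the Gaussian task, for any $\Sigma$ and any quality densities:*

*(i) Algorithm 1 is optimal. It serves the agent when $\tau$ exceeds a cutoff determined by her own report.*

*(ii) Let $\bar\tau=\max_s\tau$. Threshold pricing at $t(\cdot)$ is optimal if and only if (a) holds and*
$$\int_z^{t_0}\frac{(q+\bar\tau)(q+\bar\tau-1)f(q)-(1-F(q))}{q^2}\,dq\le0\quad\text{for all }z\in[a,t_0].\tag{5}$$

*(iii) If $\tau$ has no atoms and threshold pricing is not optimal, then no optimal mechanism is ex-post incentive compatible.*

*Moreover, for every $k$, the factor $1/k$ in Theorem 2(i) is tight among Gaussian tasks with identically distributed qualities.*

**Example 1.** Take two agents whose parameters have correlation $1/\sqrt2$, so that $1<\tau<2$.

First let qualities follow the equal mixture of $\mathrm{Unif}[1,2]$ and $\mathrm{Unif}[2,15]$. The threshold $1$ earns more than $1/2$. Thresholds in $(1,2)$ earn less than it does, because $\phi>0$ there. Higher thresholds earn less than $1/2$. The best threshold is therefore $t\equiv1$. By (4), $\phi<0$ just above $q=2$, so (a) fails. Algorithm 1 strictly outperforms every threshold pricing mechanism.

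Next let qualities follow $\mathrm{Unif}[1,15]$. This instance is regular, $t_0\ge2$, and the integrand in (5) is negative on $[1,t_0)$. Rearrange the mass in $[1,1+\delta]$ to form a spike tall enough that $\phi>0$ on it. Regularity now fails. However, (a) is unaffected and the integrals in (5) change only for $z<1+\delta$, by $O(\delta)$. For small $\delta$, threshold pricing remains optimal.

## 4 What if the Platform Can Choose the Estimator?

So far an agent receives either the posterior mean or nothing. In the Gaussian task, a *linear mechanism* may deliver any estimator $\sum_j\omega_jy_j$. The weights depend on the reports and may be randomized, independently of the data and with finite second moments. The choice $\omega=0$ has value zero, so this class contains all earlier mechanisms.

As in [1], the agent uses the estimator as delivered. This matters here, since an agent who could post-process it might undo the distortion. The extension also gives up delivered accuracy for revenue, whereas [1] ranks accuracy first.

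By individual rationality, revenue cannot exceed the first-best surplus $S=\int\mathbb E[w]\,dF$. Define the virtual noise
$$N(q)=\frac1q+\frac{1-F(q)}{q^2f(q)}.$$
Let $G(u)=\int_0^uN(F^{-1}(z))\,dz$, and let $\bar G$ be its least concave majorant on $[0,1]$. Let $\bar N(q)$ be a one-sided derivative of $\bar G$ at $F(q)$. The *virtual quality* $\tilde q(q)=1/\bar N(q)\in[0,b]$ is nondecreasing. We use (2) also for reports below $a$.

**Theorem 5.** *In the Gaussian task:*

*(i) An optimal linear mechanism delivers the posterior mean computed with $\tilde q(q)$ in place of the agent's report $q$. It is ex-post incentive compatible and earns $\mathrm{OPT}_{\rm lin}=\int\mathbb E[w(\tilde q(q),s)]\,dF(q)$.*

*(ii) Delivering half of the posterior mean at price $w(r,s)/2$ is ex-post incentive compatible and individually rational. This mechanism does not use the quality distributions and earns exactly $S/2$.*

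*(iii) Along a sequence of regular instances, $\mathrm{OPT}_{\rm lin}/S\to1/2$ and $\mathrm{OPT}_{\rm lin}/\mathrm{OPT}\to\infty$.*

## 5 Conclusion

We characterized optimal data sharing without regularity and without scalar quality. The general characterization is a duality theorem. For affine tasks it is complemented by an explicit mechanism, whose advantage over threshold pricing is unbounded. Explicit solutions for multidimensional qualities remain open, as does the effect of these mechanisms on the effort game of [1].

# Supplementary Materials

## A Additional Results and Details

### A.1 Gaussian Values

Normalize $\sigma_i=1$. Given $\mathbf y_{-i}$, the parameter $\theta_i$ is normal with some mean $M$ and variance $1/\tau$. Under report $r$, the estimator is $(\tau M+ry_i)/(\tau+r)$. The errors $M-\theta_i$ and $y_i-\theta_i$ are independent and centered, with variances $1/\tau$ and $1/q$. The mean squared error is thus $(\tau+r^2/q)/(\tau+r)^2$. This gives (2), and also
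$$w(q,s)-v(q,r,s)=\frac{\tau\,(q-r)^2}{q\,(q+\tau)(r+\tau)^2}.$$
Hence Assumption 1 and the hypotheses of Theorem 2(iii) hold.

### A.2 Supports Starting at Zero

Algorithm 1 is also optimal for the Gaussian task with $Q=(0,b]$. With $B=\mathbb E[x\beta]$, the incentive constraints read $U(q)-U(r)\ge B(r)(\psi(q)-\psi(r))$. They hold exactly when $B$ is nondecreasing and $U(q)-U(r)=\int_r^qB\psi'$. Since $0\le B\psi'=\mathbb E[xw']\le1$, the revenue formula of Lemma B.3 holds with $U(0+)$ in place of $U(a)$. The sets $\{\bar B\ge c\}$ are compact for $c>0$, so the proof of Theorem 3(i) applies unchanged.

## B Proofs of Main Results

### Proof of Theorem 1

We use two lemmas, proved in Appendix C.

**Lemma B.1 (Smoothing).** *Let $(x,U)$ be truthful. There are rules $x_\delta$ with values in $[0,1]$ and continuous in the report, such that $x_\delta\to x$ almost everywhere as $\delta\to0$ and, for every certificate,*
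$$\liminf_{\delta\to0}\ \mathbb E\int x_\delta(\cdot,s)\,d\Lambda_s\ge\mathrm{Rev}(x,U).$$

**Lemma B.2 (Null Sets).** *If $0\le x\le1$, $U$ is bounded, and (1) holds almost everywhere, then $(x,U)$ agrees almost everywhere with a truthful mechanism.*

**(i)** Since $\int x_\delta\,d\Lambda_s\le\Lambda_s^+(Q)$, Lemma B.1 gives $\mathrm{OPT}\le\inf C$.

For the converse, choose $v_0$ and $K>0$ with $v_0\le v\le v_0+K$. A *flow* is a nonnegative $m\in L^1(Q^2)$. Define
$$O_m(q)=\int\big(m(q,r)-m(r,q)\big)\,dr,$$
$$\Phi_m(r,s)=w(r,s)f(r)-\int m(q,r)\big(v(q,r,s)-w(r,s)\big)\,dq.$$
By Fubini's theorem,
$$L(x,U,m):=\mathrm{Rev}(x,U)+\iint mD=\mathbb E\int x\,\Phi_m\,dr+\int U\,(O_m-f)\,dq.\tag{B.1}$$

The set $\mathcal X=\{(x,U):0\le x\le1,\ 0\le U\le K\}$ is convex and weak-star compact in the product of the two $L^\infty$ spaces. The function $L$ is affine and continuous in $(x,U)$, and also in $m$. By Sion's theorem [20], for such a function on two convex sets, one of them compact,
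$$V:=\max_{\mathcal X}\inf_mL=\inf_m\max_{\mathcal X}L.$$

On the left, $\inf_mL$ equals $\mathrm{Rev}(x,U)$ if $D\ge0$ almost everywhere, and $-\infty$ otherwise. The pair $(0,0)$ shows that $V\ge0$. By Lemma B.2, some truthful mechanism earns $V$.

On the right, $\max_{\mathcal X}L=\mathbb E\int\Phi_m^+\,dr+K\varepsilon$, where $\varepsilon=\int(O_m-f)^+$. Since $\int O_m=0$, we have $\int(f-O_m)^+=1+\varepsilon$. The flow
$$m'(q,r)=\frac{(f-O_m)^+(q)\,(O_m-f)^+(r)}{1+\varepsilon}$$
has mass $\varepsilon$, and
$$O_{m+m'}=f-\frac{(f-O_m)^+}{1+\varepsilon}\le f,\qquad\int|\Phi_{m+m'}-\Phi_m|\,dr\le K\varepsilon.$$
Therefore $V\ge\inf\{\mathbb E\int\Phi_m^+\,dr:\ O_m\le f\}$.

Given a flow with $O_m\le f$, set
$$\lambda(dr)=\Big(\int m(q,r)(q-r)\,dq\Big)dr,\qquad\mu=|q-r|^2m(q,r)\,dq\,dr,\tag{B.2}$$
where $\mu$ is viewed as a measure on $\mathcal P$. By Taylor's formula, the left side of (3) equals $\iint m\,(g(q)-g(r))=\int gO_m\le\int g\,dF$. So (B.2) is a certificate. Taylor's formula also gives $\Lambda_s=\Phi_m(r,s)\,dr$. We conclude that $\mathrm{OPT}\le\inf C\le V\le\mathrm{OPT}$, and that the optimum is attained.

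**(ii)** By (i), there are flows $m_j$ with $O_{m_j}\le f$ whose certificates $(\lambda_j,\mu_j)$ have costs $C_j\to\mathrm{OPT}$. By (B.1), every pair with $0\le x\le1$ and bounded $U\ge0$ satisfies
$$\mathrm{Rev}(x,U)+\iint m_jD\le\mathbb E\int x\,\Phi_{m_j}\,dr\le C_j.\tag{B.3}$$

First apply (B.3) to a uniformly random posted price [21], that is, to $x=(w-v_0)/K$ and $U=\mathbb E[(w-v_0)^2]/(2K)$. Using $v(q,r,s)\le w(q,s)$ and distinguishability,
$$D(q,r)\ge\frac{\mathbb E[(w(q,s)-w(r,s))^2]}{2K}\ge\frac{\gamma^2|q-r|^2}{2K}.$$
Hence the masses $\mu_j(\mathcal P)$ are bounded.

Next apply (B.3) to $x=1$ and $U=\mathbb E[w]-v_0$. Here $D\ge0$ and the revenue is $v_0$. Thus $\mathbb E\int\Phi_{m_j}\,dr\ge v_0$, and so $\mathbb E\int|\Phi_{m_j}|\,dr\le2C_j-v_0$.

Distinguishability implies $\mathbb E|\nabla w(r,s)\cdot u|\ge\gamma|u|$ for every interior $r$ and every vector $u$. If $\ell_j$ is the density of $\lambda_j$, the definition of $\Lambda_s$ gives
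$$\gamma\int|\ell_j|\,dr\le\mathbb E\int|\nabla w\cdot\ell_j|\,dr\le2C_j-v_0+\|w\|_\infty+\|h\|_\infty\,\mu_j(\mathcal P).$$

Both sequences of measures are therefore bounded, and a subsequence converges weakly to some $(\lambda,\mu)$. The integrands in (3) are continuous, so the limit is a certificate. For every $s$, the associated measures converge weakly to $\Lambda_s$. The functional $\Lambda^+(Q)$ is the supremum of $\int g\,d\Lambda$ over continuous $0\le g\le1$, so it is weakly lower semicontinuous. Fatou's lemma yields $C(\lambda,\mu)\le\mathrm{OPT}$, and (i) gives equality.

**(iii)** Let $(x,U)$ be optimal and let $C(\lambda,\mu)=\mathrm{OPT}$. The singular part of $\Lambda_s$ makes a nonnegative contribution to $\Lambda_s^+(Q)-\int x_\delta\,d\Lambda_s$. Hence
$$\mathbb E\int(\bar\phi^+-x_\delta\bar\phi)\,dF\le\mathrm{OPT}-\mathbb E\int x_\delta\,d\Lambda_s.$$
Lemma B.1 and dominated convergence give $\mathbb E\int(\bar\phi^+-x\bar\phi)\,dF\le0$. The integrand is nonnegative, so it vanishes almost everywhere. □

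### Proof of Theorem 2

Write $W(x)=\int\mathbb E[x\phi]\,dF$. The revenue formula in the next lemma is the payment identity of [1].

**Lemma B.3.** *In an ordered task, $(x,U)$ is truthful if and only if $U(a)\ge0$, $U(q)=U(a)+\int_a^q\mathbb E[xw']\,dz$, and, for all $q,r$,*
$$D_x(q,r):=\mathbb E\int_r^q\big(x(z,s)-x(r,s)\big)w'(z,s)\,dz+\mathbb E\big[x(r,s)(w(q,s)-v(q,r,s))\big]\ge0.\tag{B.4}$$
*In that case $\mathrm{Rev}(x,U)=W(x)-U(a)$.*

For a threshold rule, both terms of (B.4) are nonnegative in every state.

**(i)** Fix $s$. The threshold $z$ earns $R(z)=w(z,s)(1-F(z))$, and $R'=-\phi f$. On an interval with endpoints $l<l'$ where $\phi\ge0$, we have $w\ge\phi\ge0$. Hence $\int_l^{l'}\phi\,dF=R(l)-R(l')\le\max R$. Since $\max R\ge R(b)=0$, summing gives $\int\phi^+dF\le k\max R$. Let $t(s)$ be the largest maximizer of $R$, which is measurable in $s$. The claim follows from $\mathrm{OPT}\le\int\mathbb E[\phi^+]\,dF$.

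**(ii)** Let $x^*=\mathbf 1\{q\ge t(s)\}$. For any implementable $x$, condition (b) gives $W(x)\le\int_{t_0}^b\mathbb E[\phi^+]\,dF$. By (a), this bound equals $W(x^*)$.

**(iii)** Suppose $x^*$ is optimal. If $t_0=b$, then (a) is vacuous and (b) restates optimality. Otherwise fix $0<\delta<b-t_0$.

We first show that, for some $c_\delta>0$,
$$D_{x^*}(q,r)\ge c_\delta(q-r)^2\quad\text{whenever }\max(q,r)>t_0+\delta.\tag{B.5}$$
States with $t(s)\le t_0+\delta/2$ have positive probability. In such a state, if $r\ge t(s)$, the second term of (B.4) is at least $c_0(q-r)^2$. If $r<t(s)$, then $q>t_0+\delta$, and the first term is at least $(\delta/2)\min w'$. As $Q$ is bounded, (B.5) follows.

Let $x^0$ be implementable on $[a,t_0]$, and let $\varepsilon_0=\min w'/\max|\partial_qv|\in(0,1]$. Consider any rule $\chi$ that equals $\varepsilon_0x^0$ on $[a,t_0]$, equals $1$ on $(t_0,t_0+\delta]$, and is Lipschitz in $q$ on $(t_0,b]$, uniformly in $s$. For $q,r\le t_0+\delta$ we have $D_\chi(q,r)\ge0$, by three cases:

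- If $q,r\le t_0$, then $D_\chi=\varepsilon_0D_{x^0}\ge0$.
- If $r>t_0$, then $\chi(r,s)=1$, and both terms of (B.4) are nonnegative.
- If $r\le t_0<q$, then $D_\chi(q,r)=D_\chi(t_0,r)+\int_{t_0}^q\mathbb E[w'(z,s)-\chi(r,s)\,\partial_qv(z,r,s)]\,dz\ge0$.

For the remaining pairs, $D_\chi(q,r)\ge-C'(q-r)^2$ for some constant $C'$. Indeed, either both points exceed $t_0$ and the Lipschitz bound applies, or $|q-r|>\delta$ and $D_\chi$ is bounded.

Since $D_x$ is linear in $x$, (B.5) shows that $(1-\eta)x^*+\eta\chi$ is implementable for small $\eta>0$. Optimality gives $W(\chi)\le W(x^*)$.

Lipschitz functions are dense in $L^1$. Letting $\delta\to0$, we can therefore choose such rules $\chi$ converging almost everywhere to $\mathbf 1\{\phi>0\}$ on $\{q>t_0\}$. In the limit,
$$\varepsilon_0\int_a^{t_0}\mathbb E[x^0\phi]\,dF+\int_{t_0}^b\mathbb E[\phi^+-x^*\phi]\,dF\le0.$$
The second integrand is nonnegative, which gives (b). Taking $x^0=0$ gives (a). □

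### Proof of Theorem 3

In an affine task, $w'=\beta\psi'$. Writing $B(q)=\mathbb E[x(q,s)\beta(q,s)]$, we obtain
$$D_x(q,r)=\int_r^q\big(B(z)-B(r)\big)\psi'(z)\,dz.$$
This is nonnegative if $B$ is nondecreasing. Conversely, $D_x(q,r)+D_x(r,q)=(B(q)-B(r))(\psi(q)-\psi(r))$. So $x$ is implementable if and only if $B$ is nondecreasing. The rule $x\equiv1$ is implementable by (B.4), so the continuous function $\bar B$ is nondecreasing.

Fix $q$ and a value $B\in(0,\bar B(q)]$. Let $x^B$ be the rule in step 3 of Algorithm 1, with $B$ in place of $B^*(q)$. Every $x$ with $\mathbb E[x\beta]=B$ satisfies $(x^B-x)\,\beta\,(\rho-J(q,B))\ge0$ pointwise. Also, $J(q,\cdot)$ is the decreasing rearrangement of $\rho(q,\cdot)$ under the weight $\beta$. Taking expectations,
$$\mathbb E[x\phi]\le\mathbb E[x^B\phi]=\int_0^BJ(q,c)\,dc.\tag{B.6}$$
The case $B=0$ is trivial. The bound $|J(q,c)|\le\max|w/\beta|+\psi'(q)(1-F(q))/f(q)$ is $F$-integrable, which justifies the interchanges below.

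**(i)** Let $x$ be implementable. For $c>0$, the set $\{B\ge c\}$ is empty or is an interval ending at $b$, and it lies in the closed set $\{\bar B\ge c\}$. By (B.6),
$$W(x)\le\int_0^{\bar B(b)}\int_{\{B\ge c\}}J(q,c)\,dF\,dc\le\int_0^{\bar B(b)}\int_{\kappa(c)}^bJ(q,c)\,dF\,dc.\tag{B.7}$$

We claim that $\kappa$ is nondecreasing. Suppose $c<c'$ and $\kappa(c')<\kappa(c)$. Both points are then admissible at both levels. Because $\kappa(c')$ is the largest maximizer at level $c'$, and $J$ is nonincreasing in the level,
$$0<\int_{\kappa(c')}^{\kappa(c)}J(q,c')\,dF\le\int_{\kappa(c')}^{\kappa(c)}J(q,c)\,dF.$$
This contradicts the optimality of $\kappa(c)$.

Thus $\{c:\kappa(c)\le q\}$ is empty or is an interval with endpoints $0$ and $B^*(q)$. The function $B^*$ is nondecreasing, and $B^*\le\bar B$ because $c\le\bar B(\kappa(c))$. So the rule of Algorithm 1 is well defined and implementable. By (B.6) and Fubini's theorem, it attains the right side of (B.7). Its payments give the utility of Lemma B.3 with $U(a)=0$.

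**(ii)** Let $\bar\rho(q)=\max_s\rho(q,s)$, and suppose the stated inequalities hold. For $x$ implementable on $[a,t_0]$, we have $\mathbb E[x\phi]\le B\bar\rho$ with $B\ge0$ nondecreasing. Integrating over the level sets of $B$ gives (b).

Conversely, fix $z$ and $0<c\le\bar B(z)$. Apply (b) to the rule attaining (B.6) with $B(q)=c\,\mathbf 1\{q\ge z\}$. This gives
$$\int_z^{t_0}\frac1c\int_0^cJ(q,c')\,dc'\,dF(q)\le0.$$
The state has full support and $\rho(q,\cdot)$ is continuous, so $J(q,c')\to\bar\rho(q)$ as $c'\to0$. Let $c\to0$. □

### Proof of Theorem 4

By (4), $\rho$ is strictly increasing in $\tau$. Parts (i) and (ii) then follow from Theorems 2 and 3 and Appendix A.1.

**(iii)** An optimal rule attains equality in (B.6) for almost every $q$. If $\tau$ has no atoms, this forces $x\in\{0,1\}$ almost everywhere. Suppose the mechanism is also ex-post incentive compatible. Adding the two incentive constraints between $q$ and $r$ in a fixed state shows that $x(\cdot,s)\beta(\cdot,s)$ is nondecreasing. Hence $\{q:x(q,s)>0\}$ is an upper interval. So $x$ agrees almost everywhere with a threshold rule, which is then optimal.

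**Tightness.** Fix $k$ and a large $L$. Set $a=L^{-k}$, $\alpha_j=L^{j-1}a$, and $I_j=[\alpha_j,(1+1/L)\alpha_j]$ for $1\le j\le k$. Let $b=(1+1/L)\alpha_k$.

Let $F_0$ spread mass $L^{1-j}-L^{-j}$ uniformly on $I_j$ for $j<k$, and mass $L^{1-k}$ uniformly on $I_k$. Give every agent the distribution $F=(1-\xi)F_0+\xi\,\mathrm{Unif}[a,b]$, where $0<\xi\le a/L$ is sufficiently small. Choose correlations weak enough that $\tau\le1+a/L$ for every agent and state. Then, uniformly on $[a,b]$,
$$w=q\,(1+O(1/L)),\qquad w'=1+O(1/L),\qquad\beta=q^2(1+O(1/L)).$$

The sign of $\phi$ is that of $wf-w'(1-F)$. On $I_j$, the first term has order $L^{2-j}$ and the second is $O(L^{1-j})$, so $\phi>0$. Between these intervals, $f=\xi/(b-a)$ and $1-F\ge(1-\xi)L^{1-k}$, so $\phi<0$ for small $\xi$. The hypothesis of Theorem 2(i) therefore holds.

For a threshold $z$, let $j$ be the first index with $z\le\max I_j$. Then $1-F(z)\le L^{1-j}+\xi$ and $w(z,s)\le\alpha_j(1+O(1/L))$. So threshold pricing earns at most $a(1+O(1/L))$.

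Now let $x(q,s)=\beta(\alpha_j,s)/\beta(q,s)\le1$, where $j$ is the last index with $\alpha_j\le q$. The product $x\beta$ is nondecreasing, so $x$ is implementable. Use the payments in step 4 of Algorithm 1, which lie in $[-1,1]$. Since $\beta(\alpha_l,s)\le\alpha_l^2$, for $q\in I_j$ we have
$$\int_a^qxw'\,dz=\int_a^q\frac{x\beta}{z^2}\,dz\le\sum_{l<j}\alpha_l+\alpha_j^2\Big(\frac1{\alpha_j}-\frac1q\Big)\le\frac{3\alpha_j}{L}.$$
Types in $I_j$ therefore pay $\alpha_j(1+O(1/L))$. Each of the $k$ intervals contributes $a(1+O(1/L))$, and the uniform component contributes at least $-\xi$. Thus $\mathrm{OPT}\ge ka(1-O(1/L))$. Let $L\to\infty$. □

### Proof of Theorem 5

Normalize $\sigma_i=1$.

**(i)** The value of weights $\omega$ to type $q$ has the form $A(\omega,s)-\omega_i^2/q$, where $A$ does not depend on $q$. The posterior mean minimizes squared error. So for every $r>0$,
$$A(\omega,s)-\omega_i^2/r\le w(r,s),\tag{B.8}$$
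with equality for the posterior-mean weights computed with quality $r$. For those weights, $\omega_i^2=\beta(r,s)$.

Let $\bar A(q)$ and $B(q)$ be the interim expectations of $A$ and $\omega_i^2$ under report $q$. Utility is linear in $-1/q$. As in the proof of Theorem 3, truthfulness is equivalent to $B$ being nondecreasing and $U(q)=U(a)+\int_a^qB(z)z^{-2}dz$ with $U(a)\ge0$. Revenue equals $\int(\bar A-BN)\,dF-U(a)$.

Integration by parts, as in [5], gives
$$\int B\,(N-\bar N)\,dF=\int(\bar G-G)(F(q))\,dB(q)\ge0.\tag{B.9}$$
Combining (B.9) with (B.8) at $r=\tilde q(q)$ bounds revenue by $\int\mathbb E[w(\tilde q(q),s)]\,dF$.

For the proposed estimator, charge
$$v(q,\tilde q(q),s)-\int_a^q\beta(\tilde q(z),s)\,z^{-2}\,dz.$$
If $\tilde q(a)=0$, the estimator at $q=a$ ignores $y_i$. In every state $\beta(\tilde q(\cdot),s)$ is nondecreasing, so the mechanism is ex-post incentive compatible, and $U(a)=0$. It attains equality in (B.8). It also attains equality in (B.9), because $\tilde q$ is locally constant wherever $\bar G>G$.

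**(ii)** Let $\hat\theta$ be the posterior mean under report $r$. In this paragraph, expectations are over the parameters and noise. The quantity $\mathbb E[\theta_i\hat\theta]$ does not depend on the true quality $q$. Evaluating it at $q=r$ shows that it equals $w(r,s)$. Hence $v(q,r,s)=2w(r,s)-\mathbb E[\hat\theta^2]$, and the value of $\hat\theta/2$ is
$$w(r,s)-\tfrac14\mathbb E[\hat\theta^2]=\tfrac12w(r,s)+\tfrac14v(q,r,s).$$
At price $w(r,s)/2$, the agent's utility is $v(q,r,s)/4$. This is maximized at $r=q$, where it is nonnegative. The revenue is $S/2$.

**(iii)** Give each agent the density $f(q)=a/((1-a)q^2)$ on $[a,1]$, and choose correlations weak enough that $\tau\le1+a$. Then $(1-F)/f=q-q^2$, and (4) gives $\phi>0$ everywhere. The instance is regular, and $\mathrm{OPT}=\mathbb E[w(a,s)]\le2a$.

Here $N(q)=2/q-1$ is decreasing, so $\tilde q=q/(2-q)\le(q+q^2)/2$. We also have $q-q^2\le w(q,s)\le q+a$ for all $q\ge0$, and
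$$\int q\,dF=\frac{a\log(1/a)}{1-a},\qquad\int q^2\,dF=a.$$
As $a\to0$, it follows that $S=(1+o(1))\,a\log(1/a)$ and $\mathrm{OPT}_{\rm lin}\le(\tfrac12+o(1))\,S$. Part (ii) gives $\mathrm{OPT}_{\rm lin}\ge S/2$, and both limits follow. □

## C Auxiliary Technical Lemmas

### Proof of Lemma B.1

Applying (1) in both directions shows that $U$ is Lipschitz. The function $D(\cdot,r)$ is minimized at $r$. So at every interior point where $U$ is differentiable, and hence almost everywhere,
$$\nabla U(r)=\mathbb E[x(r,s)\nabla w(r,s)].\tag{C.1}$$
For such $r$ and all $q\ne r$, with $u=(q-r)/|q-r|$, constraint (1) becomes
$$U(q)-U(r)-\nabla U(r)\cdot(q-r)\ge|q-r|^2\,\mathbb E[x(r,s)\,h(q,r,u,s)].\tag{C.2}$$

Let $Z$ have a smooth density with compact support in the interior of $Q$. For $r\in Q$, put $r^\delta=(1-\delta)r+\delta Z$, which lies in the interior of $Q$. Define
$$U_\delta(r)=\mathbb E_Z[U(r^\delta)],\qquad x_\delta(r,s)=\mathbb E_Z[x(r^\delta,s)].$$
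Both functions are smooth in $r$, and $U_\delta\ge0$. Moreover, $U_\delta\to U$ uniformly, and $x_\delta(\cdot,s)\to x(\cdot,s)$ at every interior Lebesgue point.

Since $r^\delta$ has a density, (C.1) and (C.2) hold at $r^\delta$ almost surely. The pair $(q^\delta,r^\delta)$ has direction $u$ and distance $(1-\delta)|q-r|$, and $\nabla U_\delta(r)=(1-\delta)\mathbb E_Z[\nabla U(r^\delta)]$. Average over $Z$ and use the uniform continuity of $\nabla w$ and $h$. This gives
$$\nabla U_\delta(r)=\mathbb E[x_\delta(r,s)\nabla w(r,s)]+o(1),$$
$$\Delta U_\delta(q,r,u)\ge\mathbb E[x_\delta(r,s)\,h(q,r,u,s)]-o(1),$$
uniformly over all $r\in Q$ and $q\ne r$. Both sides of the inequality are continuous, so it extends to $\mathcal P$. As $\lambda$ and $\mu$ are finite, (3) with $g=U_\delta$ yields
$$\begin{aligned}\mathbb E\int x_\delta\,d\Lambda_s&\ge\int\mathbb E[x_\delta w]\,dF-\int\nabla U_\delta\cdot d\lambda-\int\Delta U_\delta\,d\mu-o(1)\\&\ge\int\big(\mathbb E[x_\delta w]-U_\delta\big)\,dF-o(1).\end{aligned}$$
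The last expression converges to $\mathrm{Rev}(x,U)$. □

### Proof of Lemma B.2

For almost every pair, $|U(q)-U(r)|\le\|\nabla_qv\|_\infty|q-r|$. Averaging over small balls extends this to all pairs of interior Lebesgue points. So $U$ has a nonnegative Lipschitz version, which we adopt. By Fubini's theorem and continuity in $q$, there is a set $Q'$ of full measure such that $D(q,r)\ge0$ for all $q\in Q$ and $r\in Q'$.

For $r\notin Q'$, choose $r_j\in Q'$ with $r_j\to r$ such that $x(r_j,\cdot)$ converges weak-star. Redefine $x(r,\cdot)$ as the limit, which takes values in $[0,1]$. The functions $v(q,r_j,\cdot)-w(r_j,\cdot)$ converge uniformly, so $D(q,r)=\lim_jD(q,r_j)\ge0$ for every $q$. Only a null set of reports is changed, so Lebesgue measurability is preserved. □

### Proof of Lemma B.3

If $(x,U)$ is truthful, then $U$ is Lipschitz, and (C.1) gives the integral formula. Under that formula $D=D_x$ and $U$ is nondecreasing, which proves the equivalence. Finally, Fubini's theorem gives
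$$\int U\,dF=U(a)+\int_a^b\mathbb E[xw']\,(1-F)\,dq,$$
and hence $\mathrm{Rev}(x,U)=W(x)-U(a)$. □
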